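# Exact Learning via Unambiguous Teaching Assistants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arvind and Vinodchandran proved that cyclic permutation groups are exactly learnable in polynomial time with a UP-assistant. In this paper we ask which other groups can be learned in this way, and we find the exact boundary for three families of concept classes.

Let $\mathcal G$ be any collection of finite groups closed under isomorphism and subgroups. We show that the permutation groups in $\mathcal G$ are learnable with a UP-assistant if and only if every member of $\mathcal G$ is cyclic, or is the direct product of a generalized quaternion group and a cyclic group of odd order. For matrix groups over a fixed prime field, only the cyclic groups remain. In both settings every other class needs exponential time. We also show that the permutation groups whose nonidentity elements fix at most $t(n)$ points are learnable with a UP-assistant if and only if $t$ is bounded. All the lower bounds are unconditional and hold with arbitrary computational oracles.

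## 1 Introduction

The teaching assistant model of Arvind and Vinodchandran [5] refines Angluin's model of exact learning [3]. A deterministic learner puts questions to an assistant, which answers them by a resource-bounded computation with membership queries to the target concept. Concept classes are then compared according to the weakest assistant that suffices.

The lowest levels of this hierarchy are well understood. It is shown in [5] that P-assistants amount to membership queries. Given a computational oracle, $\mathrm{UP}\cap\text{co-UP}$-assistants and $\mathrm{NP}\cap\text{co-NP}$-assistants learn exactly the classes of polynomial weak teaching dimension. Higher up there are strong algorithms: an SPP-assistant suffices for the class $\mathrm{LS}(p)$ of linear spaces, and an LWPP-assistant for the class SYM of permutation groups [5]. Arvind and Kurur [4] later showed how to find a permutation group from membership tests with an SPP oracle. Vinodchandran [17] studied DNFs and circuits in the model.

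Much less is known about the UP-assistants, which lie between these levels. By [5, Theorem 8.8] they suffice for cyclic permutation groups. The only negative result for them in [5] is conditional: if they suffice for 3-CNF, then $\mathrm{NP}\subseteq\mathrm P^{\mathrm{UP}}$.

The algorithm for cyclic groups uses the fact that a cyclic group has at most one subgroup of each order. No other finite group has this property. On the other hand, every NP query actually asked by the algorithm of [4] has at most one witness, whatever the target group is. It is therefore not clear whether UP-assistants should stop at the cyclic groups or reach all of SYM. This motivates our question: *which groups can be learned with a UP-assistant?*

### Summary of results

Call a nonempty collection $\mathcal G$ of finite groups *hereditary* if it is closed under isomorphism and subgroups. We prove three classification theorems for polynomial-time learning with a UP-assistant.

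1. The permutation groups in a hereditary collection $\mathcal G$ are learnable if and only if every member of $\mathcal G$ is cyclic or has the form $Q\times C$, with $Q$ generalized quaternion and $C$ cyclic of odd order. Otherwise time $2^{\Omega(n)}$ is needed (Theorem 4.2).

2. For each fixed prime $p$, the subgroups of $\mathrm{GL}_n(F_p)$ in $\mathcal G$ are learnable if and only if every member of $\mathcal G$ is cyclic. Otherwise time $2^{\Omega(n)}$ is needed (Theorem 5.1).

3. The permutation groups in which each nonidentity element fixes at most $t(n)$ points are learnable if and only if $t$ is bounded. For constant $t$, the best exponent of the running time grows linearly with $t$ (Theorem 6.1).

Thus the permutation groups of order at most four already need exponential time, although the class of all regular permutation groups is learnable. The quaternion group of order eight, together with its subgroups, is easy to learn from permutations and hard to learn from matrices.

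We also get unconditional exponential lower bounds for 3-CNF and $\mathrm{LS}(p)$. Hence UP-assistants are strictly weaker than both SPP-assistants and NP-assistants. We know of no earlier unconditional lower bound for UP-assistants.

Our lower bounds start from an idea familiar from oracle constructions for unambiguous classes [6, 11]: two accepting paths that do not interfere with each other can be made to coexist. Here the oracle on which they coexist must be a group of the prescribed kind, and the work lies in finding that group. We use minimal nonnilpotent groups for the first theorem, orthogonality graphs over finite fields for the second, and a count of long cycles for the third.

Section 2 fixes notation, and Section 3 gives the common part of the lower bounds. Sections 4, 5 and 6 prove the three theorems.

## 2 Notations and preliminary definitions

We write $[n]$ for $\{1,\dots,n\}$ and $\lambda$ for the empty string. The identity of a group is $e$, the order of an element $g$ is $o(g)$, and $\langle S\rangle$ is the group generated by $S$. The cyclic group of order $k$ is $Z_k$. Permutations are composed from right to left. Permutations and matrices are encoded by strings in a fixed one-to-one way, and a group is represented by a generator set.

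For a representation class $\mathcal P$, let $\mathcal P_n$ be its set of concepts with parameter $n$. All our concepts have representations of size polynomial in $n$, so we omit the size bound from the learner's input.

**Definition 2.1** [5] A *learning algorithm with a UP-assistant* for $\mathcal P$ consists of a deterministic learner $\alpha$ and a nondeterministic oracle machine $M$ with the following properties.

1. For every $n$, every string $x$ and every $c\in\mathcal P_n$, the computation $M^c(0^n,x)$ has at most one accepting path.
2. Let $c\in\mathcal P_n$ be the target. If each query $x$ of $\alpha(0^n)$ is answered 'Yes' exactly when $M^c(0^n,x)$ accepts, then $\alpha$ outputs a representation of $c$.

If both machines run in polynomial time, $\mathcal P$ is *FP-learnable with a UP-assistant*.

Our lower bounds count only queries.

**Definition 2.2** The *cost* of $(\alpha,M)$ at length $n$ is the least integer $T\ge1$ with two properties. On every target in $\mathcal P_n$, the learner makes at most $T$ queries. On any such query, and with any oracle in $\mathcal P_n$, each path of $M$ makes at most $T$ membership queries.

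A polynomial-time algorithm has polynomial cost, whatever computational oracles its machines use. None of our proofs requires that valid representations be recognizable in polynomial time.

## 3 A lower bound for UP-assistants

All our negative results use the following configuration.

**Definition 3.1** A *flower* in $\mathcal P_n$ consists of a graph $\Gamma$ on a vertex set $V$ and the following concepts of $\mathcal P_n$:

1. a concept $b$;
2. for each $v\in V$, a concept $c_v\supsetneq b$, such that $c_v\cap c_w=b$ whenever $v\ne w$;
3. for each edge $vw$, a concept $c_{vw}\supseteq c_v\cup c_w$.

The flower has *overlap* $\Delta\ge1$ if, for each $v$ and each string $y\notin c_v$, at most $\Delta$ neighbors $w$ of $v$ satisfy $y\in c_{vw}$.

**Lemma 3.2** *Suppose $\mathcal P_n$ contains a flower of overlap $\Delta$, and a learning algorithm with a UP-assistant for $\mathcal P$ has cost $T$ at length $n$.*

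1. *If $|V|\ge2T^2$, there is a set $A\subseteq V$ with $|A|\ge|V|/(2T)$ such that every $A'\subseteq A$ spans at most $\Delta T|A'|$ edges.*
2. *If $\Gamma$ is complete, then $T\ge\sqrt{|V|/(6\Delta)}$.*

*Proof.* Run the learner on the target $b$. Let $Q$ be the set of strings queried by $M$ on the accepting paths of the queries answered 'Yes'. Then $|Q|\le T^2$. The sets $c_v-b$ are pairwise disjoint, so at least $|V|/2$ of them miss $Q$.

For such a vertex $v$, every query answered 'Yes' in this run is also answered 'Yes' for $c_v$. The learner must distinguish $c_v$ from $b$, so some query answered 'No' in the run is answered 'Yes' for $c_v$. Hence there are a query $x$ and a set $A$ of at least $|V|/(2T)$ vertices such that $M^b(0^n,x)$ rejects, while $M^{c_v}(0^n,x)$ accepts for every $v\in A$.

Let $Q_v$ be the set of strings queried on the accepting path for $c_v$. It meets $c_v-b$, since otherwise that path would accept with oracle $b$.

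Consider an edge $vw$ inside $A$. Suppose $c_{vw}$ agrees with $c_v$ on $Q_v$ and with $c_w$ on $Q_w$. Then both paths accept with oracle $c_{vw}$, so they are the same path. It follows that $Q_v=Q_w$ and that $c_v$ and $c_w$ agree on this set. This is impossible, because $Q_v$ contains a string of $c_v-b$, and such a string is not in $c_w$.

So one endpoint, say $v$, has a string $y\in Q_v$ with $y\in c_{vw}-c_v$. Charge the edge to $v$. No vertex is charged more than $\Delta T$ times, which proves part 1.

For part 2 we may assume $|V|\ge2T^2$. Part 1 gives $(|A|-1)/2\le\Delta T$, so $|V|/(2T)\le3\Delta T$. ∎

As a first application, we remove the complexity assumption from the UP case of [5, Theorem 7.4]. We also show that the SPP-assistant for linear spaces cannot be replaced by a UP-assistant.

**Theorem 3.3** *Learning 3-CNF with a UP-assistant has cost $\Omega(2^{n/2})$. For each prime $p$, learning $\mathrm{LS}(p)$ with a UP-assistant has cost $\Omega(p^{n/2})$.*

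*Proof.* Both flowers have a complete graph. For 3-CNF take $V=\{0,1\}^n$, $b=\emptyset$, $c_v=\{v\}$ and $c_{vw}=\{v,w\}$. These sets are definable with clauses of at most two literals, and the overlap is 1.

For $\mathrm{LS}(p)$ let $b$ be the zero space, let the $c_v$ be the one-dimensional subspaces, and put $c_{vw}=c_v+c_w$. A vector outside $c_v$ lies in just one plane containing $c_v$, so the overlap is $p$. ∎

## 4 Learning permutation groups

For a hereditary collection $\mathcal G$, let $\mathcal G$-SYM be the class of subgroups of $S_n$ that belong to $\mathcal G$. We need some classical group theory.

The *generalized quaternion group* of order $2^k$, for $k\ge3$, is
$$\langle x,y\mid x^{2^{k-1}}=e,\ y^2=x^{2^{k-2}},\ y^{-1}xy=x^{-1}\rangle .$$
It has exactly one element of order 2, it is generated by its elements of order 4, and it contains the quaternion group $Q_8$ of order 8. A finite group is *nilpotent* if it is the direct product of its Sylow subgroups.

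**Proposition 4.1**

1. [10, Section 12.5] *A finite $p$-group with no subgroup $Z_p\times Z_p$ is cyclic or generalized quaternion.*
2. (Schmidt; see [14, 9.1.9]) *A finite nonnilpotent group whose proper subgroups are all nilpotent has the form $P\langle a\rangle$. Here $P$ is a normal Sylow $p$-subgroup and $o(a)$ is a power of a prime $q\ne p$.*

Call a group a *CQ-group* if it is cyclic, or is the direct product of a generalized quaternion group and a cyclic group of odd order. By part 1, these are exactly the nilpotent groups that contain no $Z_p\times Z_p$ for any prime $p$.

**Theorem 4.2** *Let $\mathcal G$ be hereditary. If all its members are CQ-groups, then $\mathcal G$-SYM is FP-learnable with a UP-assistant. Otherwise, learning $\mathcal G$-SYM with a UP-assistant has cost $2^{\Omega(n)}$.*

*Proof.* Suppose first that all members of $\mathcal G$ are CQ-groups, and let $G$ be the target. For a prime $p\le n$ and points $u,v\in[n]$, call $g\in G$ a *$(p,u,v)$-element* if:

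- $o(g)$ is a power of $p$ greater than 1;
- the cycle of $g$ through $u$ has length $o(g)$;
- $g(u)=v$.

**Claim 4.2.1** *$G$ has at most one $(p,u,v)$-element.*

*Proof.* Such an element $g$ lies in the unique Sylow $p$-subgroup $P$ of $G$. This subgroup has a unique subgroup $Z$ of order $p$, which is contained in every nontrivial subgroup of $P$. No nonidentity power of $g$ fixes $u$, so $Z$ does not fix $u$. Hence the stabilizer of $u$ in $P$ is trivial, and an element of $P$ is determined by its value at $u$. ∎

Let $L$ consist of the tuples $\langle0^n,p,u,v,x,G\rangle$ such that $x$ is a prefix of the encoding of a $(p,u,v)$-element of $G$. A machine for $L$ guesses $g$, checks its cycles and its encoding, and makes one membership query. By the claim, $L$ is a UP-assistant. The learner is as follows.

CQ-LEARNER$(0^n)$
1. $S\leftarrow\{e\}$
2. **for** each prime $p\le n$ and all $u,v\in[n]$
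3. &emsp;**do if** $\langle0^n,p,u,v,\lambda,G\rangle\in L$
4. &emsp;&emsp;**then** find the $(p,u,v)$-element by prefix search and add it to $S$
5. **output** $S$

A permutation of prime power order has a cycle whose length equals that order. So $S$ contains every element of $G$ of prime power order, and these elements generate $G$.

We turn to the lower bound. Suppose that $H\in\mathcal G$ is not a CQ-group.

**Claim 4.2.2** *There are a prime $q$ and a subgroup $K=\langle a_0,a_1\rangle$ of $H$ such that:*

1. *$o(a_0)$ is a power of $q$, $a_0^q=a_1^q$, and $\langle a_0\rangle\ne\langle a_1\rangle$;*
2. *some automorphism $\tau$ of $K$ exchanges $a_0$ and $a_1$;*
3. *some homomorphism $\rho:K\to\langle a_0\rangle$ sends both $a_0$ and $a_1$ to $a_0$.*

*Proof.* If $H$ contains some $Z_q\times Z_q$, let $a_0,a_1$ be a basis of that subgroup.

Otherwise $H$ is not nilpotent. Take a minimal nonnilpotent subgroup $P\langle a\rangle$ as in Proposition 4.1. Then $P$ is cyclic or generalized quaternion. The element $a$ does not centralize $P$. Its power $a^q$ does, because $P\langle a^q\rangle$ is a proper subgroup and hence nilpotent.

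Choose $t\in P$ not commuting with $a$. If $P$ is generalized quaternion, choose $t$ of order 4. Put $a_0=a$ and $a_1=t^{-1}at$, so that $a_0^q=a_1^q$. The projection of $P\langle a\rangle$ onto $\langle a\rangle$ gives $\rho$. Since $\rho$ is injective on $\langle a_0\rangle$ and $a_0\ne a_1$, we have $a_1\notin\langle a_0\rangle$.

It remains to find $\tau$. If $P$ is generalized quaternion, then $t^2$ is its only element of order 2 and so commutes with $a$. Thus $y\mapsto t^{-1}yt$ exchanges $a_0$ and $a_1$. If $P$ is cyclic, let $\theta$ be the automorphism of $P\langle a\rangle$ that inverts $P$ and fixes $a$. Then $y\mapsto t^{-1}\theta(y)t$ exchanges $a_0$ and $a_1$. In both cases the map restricts to an automorphism of $K$. ∎

Let $m=\lfloor n/|K|\rfloor$. Embed $K^m$ in $S_n$ by letting each factor act regularly on its own block of $|K|$ points. For distinct $v,w\in\{0,1\}^m$ put
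$$g_v=(a_{v_1},\dots,a_{v_m}),\qquad b=\langle g_v^q\rangle,\qquad c_v=\langle g_v\rangle,\qquad c_{vw}=\langle g_v,g_w\rangle .$$
The group $b$ does not depend on $v$, and it has prime index $q$ in $c_v$. The groups $c_v$ and $c_w$ have different projections to any coordinate where $v$ and $w$ differ. Hence $c_v\cap c_w=b$.

For each $i$, one of the maps $\mathrm{id},\tau,\rho,\tau\rho$ is an endomorphism $\varphi_i$ of $K$ that sends $a_0$ to $a_{v_i}$ and $a_1$ to $a_{w_i}$. It is an automorphism when $v_i\ne w_i$. So $\varphi=(\varphi_1,\dots,\varphi_m)$ is an isomorphism from $K$ onto $c_{vw}$. Therefore $c_{vw}$, $c_v$ and $b$ belong to $\mathcal G$, and we have a flower with a complete graph.

To bound the overlap, let $y=\varphi(z)$ lie in $c_{vw}-c_v$. Then $z\notin\langle a_0\rangle$. If $v_i=w_i$, then $y_i\in\langle a_{v_i}\rangle$. If $v_i\ne w_i$, then $\varphi_i$ is an automorphism taking $\langle a_0\rangle$ onto $\langle a_{v_i}\rangle$, so $y_i\notin\langle a_{v_i}\rangle$. Thus $v$ and $y$ determine $w$, and the overlap is 1. By Lemma 3.2 the cost is at least $\sqrt{2^m/6}$. ∎

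*Remark.* The theorem gives an exponential lower bound for the permutation groups of order at most 4. For such a group $G$ and points $u\ne v$, at most two elements of $G$ send $u$ to $v$, and prefix search lists them. So an assistant with two accepting paths can be exponentially more efficient than an assistant with one.

## 5 Learning matrix groups

Fix a prime $p$. Let $\mathcal G$-$\mathrm{GL}(p)$ be the class of subgroups of $\mathrm{GL}_n(F_p)$ that belong to $\mathcal G$.

The learner of Section 4 tries every possible image of a point. A vector has exponentially many possible images, and we show that this changes the classification. Even the cyclic case needs a new algorithm, because an element may now have exponentially large prime order.

We use the following facts. Primality is decidable in polynomial time [1]. For fixed $p$, one can construct the field $F_{p^d}$ [15], and a list of its elements containing a primitive element [16], deterministically in time polynomial in $d$.

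**Theorem 5.1** *Let $\mathcal G$ be hereditary. If all its members are cyclic, then $\mathcal G$-$\mathrm{GL}(p)$ is FP-learnable with a UP-assistant. Otherwise, learning $\mathcal G$-$\mathrm{GL}(p)$ with a UP-assistant has cost $2^{\Omega(n)}$.*

*Proof.* Let the target $G$ be cyclic. It is enough to find an element of order $s$ for every prime power $s$ dividing $|G|$, since these elements generate $G$. Let $r$ be the prime dividing $s$. The different kinds of query below are distinguished by tags.

If $r=p$, an element of order $s$ is unipotent, so $s<pn$. The assistant guesses $g\in G$ of order $s$. By listing powers, it checks that $g$ is the lexicographically first generator of $\langle g\rangle$. There is at most one such $g$, and the learner finds it by prefix search.

If $r\ne p$, an element of order $s$ is diagonalizable over the algebraic closure and has an eigenvalue of order $s$. Hence $s$ divides $p^d-1$ for some $d\le n$. The learner factors these $n$ integers by prefix search, using an assistant that guesses and verifies the sorted prime factorization. This gives a polynomial list of candidates for $s$. It also lets the learner pick out a primitive element of each field $F_{p^d}$. For each candidate, the learner computes a field element $\zeta$ of order $s$ and its minimal polynomial $f$.

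Call an element of $G$ *special* if it has order $s$ and $f$ divides its characteristic polynomial. For a matrix $g$ of order $s$, let $k(g)$ be the number of its distinct eigenvalues of order $s$. If $\mu$ is the minimal polynomial of $g$, then
$$k(g)=\deg\mu-\deg\gcd(\mu,X^{s/r}-1).$$
This number lies between 1 and $n$ and is computable in polynomial time.

Suppose $g\in G$ has order $s$. The elements of order $s$ in $G$ are the powers $g^a$, where $a$ is a unit modulo $s$. Moreover, $g^a$ has eigenvalue $\zeta$ if and only if $g$ has eigenvalue $\zeta^{a^{-1}}$. So $G$ has exactly $k(g)$ special elements.

On a query $\langle r,s,f,x\rangle$, the assistant first checks that $s>1$ is a power of the prime $r\ne p$, and that $f$ is irreducible with roots of order $s$. It then guesses a lexicographically increasing list $g_1,\dots,g_k$ with $1\le k\le n$. It accepts if every $g_i$ is special, $k=k(g_1)$, and $x$ is a prefix of $g_1$. Only the complete list of special elements can be accepted. Thus the machine is unambiguous, and prefix search finds an element of order $s$ whenever one exists.

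We turn to the lower bound. If $\mathcal G$ has a member that is not a CQ-group, we use the flower of Theorem 4.2, written with permutation matrices. In the remaining case $Q_8\in\mathcal G$.

We build flowers in which $b$ has order 2, the $c_v$ are distinct cyclic groups of order 4, and $c_{vw}=\langle c_v,c_w\rangle\cong Q_8$. Any such flower has overlap 2. Indeed, $c_v$ and an element of $c_{vw}-c_v$ generate $c_{vw}$, which has three cyclic subgroups of order 4.

Let $T$ be the cost. In both constructions $|V|=2^{\Omega(n)}$, so we may assume $|V|\ge2T^2$. Lemma 3.2 then gives a set $A$ of at least $|V|/(2T)$ vertices that contains at most $4T|A|$ ordered adjacent pairs.

*Case 1: $p=2$.* Let $k=n-2$. For $v=(x,y)\in F_2^k\times F_2^k$ put
$$g_v=\begin{pmatrix}1&x^{\mathsf T}&0\\0&I_k&y\\0&0&1\end{pmatrix}.$$
Let $z$ be the identity matrix with an extra 1 in the upper right corner. For $w=(x',y')$, write $\beta(v,w)=x\cdot y'+x'\cdot y$. Then $z$ commutes with every $g_v$, and
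$$g_v^2=z^{x\cdot y},\qquad g_vg_w=z^{\beta(v,w)}g_wg_v .$$

Let $V=\{(x,y)\mid x\cdot y=1\}$, so that $|V|\ge2^{2k-2}$. Put $b=\langle z\rangle$ and $c_v=\langle g_v\rangle$. Join $v$ and $w$ when $\beta(v,w)=1$; in that case $g_v$ and $g_w$ generate $Q_8$.

The matrix $((-1)^{\beta(v,w)})$ indexed by $F_2^{2k}$ is a Hadamard matrix of norm $2^k$. As in Lindsey's lemma, it follows that $A$ contains at least $(|A|^2-2^k|A|)/2$ ordered adjacent pairs. Therefore
$$2^{2k-2}/(2T)\le|A|\le2^k+8T,$$
and $T=\Omega(2^k)$.

*Case 2: $p$ is odd.* Let $q=p^{\lfloor n/2\rfloor}$ and embed $\mathrm{SL}_2(F_q)$ in $\mathrm{GL}_n(F_p)$. The $2\times2$ matrices of trace zero over $F_q$ form a three-dimensional space. The form $\mathrm{tr}(XY)$ is nondegenerate on this space, and its members satisfy
$$X^2=-\det(X)I,\qquad XY+YX=\mathrm{tr}(XY)I .$$

Let $V$ be the set of pairs $\pm X$ with trace 0 and determinant 1. The upper left entry and a nonzero upper right entry can be chosen freely, so $|V|\ge q(q-1)/2$. Put $b=\{\pm I\}$ and $c_{\pm X}=\langle X\rangle$. Join $\pm X$ and $\pm Y$ when $\mathrm{tr}(XY)=0$; in that case $X$ and $Y$ generate $Q_8$.

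The vertices are distinct points of the projective plane over $F_q$, and none is orthogonal to itself. Let $R$ be the orthogonality matrix on all $q^2+q+1$ points, that is, the matrix of the Erdős–Rényi polarity graph. Its row sums are $q+1$, and $R^2-qI$ is the all-ones matrix. So its eigenvalues on the vectors with sum zero are $\pm\sqrt q$. The number of ordered adjacent pairs in $A$ is therefore at least
$$\frac{q+1}{q^2+q+1}|A|^2-\sqrt q\,|A|\ \ge\ \frac{|A|^2}{q+1}-\sqrt q\,|A| .$$
It follows that $q(q-1)/(4T)\le|A|\le(q+1)(4T+\sqrt q)$, and $T=\Omega(\sqrt q)$. ∎

## 6 Learning permutation groups of small fixity

We now restrict the action of the group instead of its isomorphism type. A permutation group has *fixity at most $t$* if each nonidentity element fixes at most $t$ points. For a function $t:\mathbf N\to\mathbf N$, let $\mathrm{FIX}(t)$ be the class of subgroups of $S_n$ of fixity at most $t(n)$.

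The class $\mathrm{FIX}(0)$ contains the class $n$-CYCLES of [5], and every finite group in its regular action. The Frobenius groups are in $\mathrm{FIX}(1)$, and $\mathrm{PGL}_2(F_q)$ acting on the projective line is in $\mathrm{FIX}(2)$.

**Theorem 6.1** *$\mathrm{FIX}(t)$ is FP-learnable with a UP-assistant if and only if $t$ is bounded. More precisely:*

1. *For constant $t$, it is learnable with a UP-assistant in time $n^{t+O(1)}$.*
2. *For every integer $C\ge1$ there is an $n_0$ with the following property. At every length $n\ge n_0$ with $t(n)\ge10C+3$, every learning algorithm with a UP-assistant has cost greater than $\lfloor n/2\rfloor^C/4$.*

For the lower bound we need the following lemma, which is proved in Section 6.1.

**Lemma 6.2** *Let $C\ge1$ be an integer and let $m$ be sufficiently large in terms of $C$. Let $A\subseteq S_m$ consist of at least $m!/m^C$ permutations of the same sign. Then there are an integer $0\le j\le5C+1$ with $m-j$ odd, and a set $A'\subseteq A$ with $|A'|\ge|A|/m^j$, such that $\pi^{-1}\pi'$ is an $(m-j)$-cycle for at least $|A'|^2/m$ ordered pairs $\pi,\pi'\in A'$.*

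*Proof of Theorem 6.1.* For part 1 we may assume $n>t$. Two elements of the target $G$ that agree on $1,\dots,t+1$ are equal. Consider the query: is there a $g\in G$ with prefix $x$ and with $g(i)=v_i$ for $1\le i\le t+1$? It has at most one witness. The learner tries all tuples $(v_1,\dots,v_{t+1})$ and lists $G$ by prefix search.

For part 2, put $m=\lfloor n/2\rfloor$ and $J=5C+1$. For $\pi\in S_m$, let $g_\pi\in S_n$ be the involution that exchanges $i$ with $m+\pi(i)$ for each $i\in[m]$. Take $V=S_m$, $b=\{e\}$ and $c_\pi=\{e,g_\pi\}$. Join $\pi$ and $\pi'$ when $\sigma=\pi^{-1}\pi'$ is a cycle of odd length at least $m-J$, and put $c_{\pi\pi'}=\langle g_\pi,g_{\pi'}\rangle$.

**Claim 6.1.1** *This is a flower in $\mathrm{FIX}(t)$ with overlap $m^{m/3}$.*

*Proof.* Let $h=g_\pi g_{\pi'}$. It acts as $\sigma$ on $[m]$, and as a cycle of the same length on $\{m+1,\dots,2m\}$. Every element of the dihedral group $c_{\pi\pi'}$ has the form $h^k$ or $h^kg_\pi$. A nonidentity power of $h$ moves every point of both cycles, so it fixes at most $2J+1=10C+3$ points. An element $h^kg_\pi$ exchanges the two halves and fixes at most one point. Hence all the groups in the flower belong to $\mathrm{FIX}(t)$.

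Now fix $\pi$ and $y\notin c_\pi$, and suppose $y\in c_{\pi\pi'}$. Exactly one of $y$ and $yg_\pi$ preserves $[m]$. Its restriction $z$ to $[m]$ depends only on $\pi$ and $y$, and is a nonidentity power of $\sigma$. So $\sigma$ commutes with $z$ and moves the same points as $z$. It is therefore determined by its values at one point of each nontrivial cycle of $z$. These cycles have length at least 3, which leaves at most $m^{m/3}$ choices for $\sigma$, and hence for $\pi'$. ∎

Suppose the cost is $T\le m^C/4$. For large $m$, Lemma 3.2 applies and gives a set of at least $2\,m!/m^C$ permutations. Keep those of the more frequent sign and apply Lemma 6.2. We obtain a subset $A'$ with $|A'|\ge m!/m^{C+J}$ that spans at least $|A'|^2/(2m)$ edges. By Lemma 3.2 it spans at most $m^{m/3}T|A'|$ edges. Thus
$$m!/m^{C+J}\le|A'|\le2m\cdot m^{m/3}\cdot m^C/4,$$
which is false for large $m$. This proves part 2.

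If $t$ is bounded, part 1 applies with a constant bound on $t$. If $t$ is unbounded, part 2 applies at infinitely many lengths for every $C$, so the cost is not polynomial. ∎

### 6.1 Long cycles in dense sets of permutations

Lemma 6.2 belongs to the theory of intersecting families of permutations developed by Ellis, Friedgut and Pilpel [7]. The closest work we know is by Keller, Lifshitz and Sheinfeld [12], who use hypercontractivity to bound independent sets in normal Cayley graphs of symmetric groups. We need a count of edges, and we give a direct proof. Its first step is the passage to a spread subfamily, as in [2, 13]. Claim 6.2.1 is a weak form of a level-$d$ inequality in the sense of [8].

Let $W$ be the representation of $S_N$ on the real vectors of length $N$ with sum zero. Let $\chi_i$ be the character of the exterior power $\Lambda^iW$. The characters $\chi_0,\dots,\chi_{N-1}$ are irreducible and distinct, $\chi_i$ has degree $\binom{N-1}{i}$, and $\chi_{N-1-i}=\mathrm{sgn}\cdot\chi_i$ (see [9]).

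If $\sigma$ has cycle lengths $\ell_1,\ell_2,\dots$, then $\det(I-X\sigma|_W)=\prod_k(1-X^{\ell_k})/(1-X)$. Setting $X=1$ gives
$$\sum_{i=0}^{N-1}(-1)^i\chi_i(\sigma)=\begin{cases}N&\text{if $\sigma$ is an $N$-cycle,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

*Proof of Lemma 6.2.* Implied constants depend only on $C$. A *constraint* is a condition of the form $\pi(a)=b$. For a set $S$ of constraints, let $A_S$ consist of the members of $A$ that satisfy them.

Choose $S$ to maximize $|A_S|\,m^{4|S|/5}$, and put $s=|S|$. Comparing with the empty set gives
$$m!/m^C\le|A|\le|A_S|\,m^{4s/5}\le(m-s)!\,m^{4s/5}.$$
Since $m!/(m-s)!\ge(m/3)^s$, we get $m^{-C}\le(3m^{-1/5})^s$. Hence $s\le5C$ for large $m$. By maximality, any $k$ further constraints are satisfied by at most a fraction $m^{-4k/5}$ of $A_S$.

If $m-s$ is odd, take $A'=A_S$ and $j=s$. Otherwise, choose an unconstrained point and constrain it to have its most frequent image. This keeps at least a fraction $1/m$ of $A_S$. Call the resulting set $A'$, and put $j=s+1$. In both cases $|A'|\ge|A|/m^j$. Moreover, any $k\ge1$ further constraints are satisfied by a fraction of $A'$ that is at most $m\cdot m^{-4(k+1)/5}\le m^{-3k/5}$.

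Put $N=m-j$ and $D=C+1$. Delete the constrained points from the domain, delete their images from the range, and renumber both sets by $[N]$. This turns $A'$ into a set $B\subseteq S_N$ of permutations of the same sign. Each quotient $\pi^{-1}\pi'$ loses $j$ fixed points and keeps its other cycle lengths. For large $m$,
$$|B|\ge N!/(3^jm^C)\ge N!/N^D,\tag{2}$$
and for any $k$ distinct constraints,
$$\Pr_{\pi\in B}[\pi\text{ satisfies them}]\le N^{-3k/5}.\tag{3}$$

Let $\pi,\pi'$ be independent uniform elements of $B$, and put $\gamma_i=\mathbf E\,\chi_i(\pi^{-1}\pi')$. The quotient is always even, so $\gamma_{N-1-i}=\gamma_i$. As $N$ is odd and $\gamma_0=1$, equation (1) gives
$$N\Pr[\pi^{-1}\pi'\text{ is an $N$-cycle}]=2+\sum_{i=1}^{N-2}(-1)^i\gamma_i .\tag{4}$$

If $\chi$ is the character of a unitary representation $R$, then $\mathbf E\,\chi(\pi^{-1}\pi')$ is the sum of the squared absolute values of the entries of $\mathbf E\,R(\pi)$. In particular it is nonnegative. Summing over the irreducible characters, we have
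$$\sum_\chi\chi(e)\,\mathbf E\,\chi(\pi^{-1}\pi')=N!\,\Pr[\pi=\pi']\le N^D .$$
Consequently
$$\sum_{D<i<N-1-D}\gamma_i\ \le\ N^D\Big/\binom{N-1}{D+1}=O(1/N).\tag{5}$$
It remains to bound the terms near the two ends of (4).

**Claim 6.2.1** *For $1\le i\le D$, we have $\gamma_i\to0$ as $N\to\infty$, uniformly in $B$.*

*Proof.* Let $U_\pi$ be the $N\times N$ matrix whose $(a,b)$ entry is $1-1/N$ if $\pi(a)=b$, and $-1/N$ otherwise. For tuples $\mathbf a,\mathbf b\in[N]^i$ define
$$H(\mathbf a,\mathbf b)=\mathop{\mathbf E}_{\pi\in B}\det\big(U_\pi(a_k,b_l)\big)_{1\le k,l\le i}.$$
The matrix $U_\pi U_{\pi'}^{\mathsf T}$ acts as $\pi^{-1}\pi'$ on $W$ and as zero on the constant vectors. By the Cauchy–Binet formula,
$$\gamma_i=(i!)^{-2}\sum_{\mathbf a,\mathbf b}H(\mathbf a,\mathbf b)^2.\tag{6}$$

The array $H$ has three properties.

- It is antisymmetric in the coordinates of $\mathbf b$.
- Its sum over any one coordinate of $\mathbf b$ is zero, because the rows of $U_\pi$ sum to zero.
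- Its entries are $O(N^{-3i/5})$. An entry vanishes if $\mathbf a$ has a repeated coordinate. Otherwise, expand the determinant into $i!\,2^i$ terms and apply (3) to each term.

Put $F(\pi)=\sum_{\mathbf a}H(\mathbf a,\pi(\mathbf a))$. In (6), replace one factor $H$ by its definition. By antisymmetry, the determinant can then be replaced by $i!\prod_kU_\pi(a_k,b_k)$. By the second property, every term of this product that contains a factor $-1/N$ sums to zero. Hence
$$\gamma_i=\frac1{i!}\mathop{\mathbf E}_{\pi\in B}F(\pi).\tag{7}$$

We bound a high moment of $F$ over all of $S_N$. Let $q=20D$ and $r=iq$, and let $H'$ be the $q$-fold tensor power of $H$. Then
$$F(\pi)^q=\sum_{\mathbf a\in[N]^r}H'(\mathbf a,\pi(\mathbf a)).$$
The array $H'$ also has the second property, and its entries are $O(N^{-3r/5})$.

For a partition $P$ of $[r]$, let $X_P$ be the set of tuples in $[N]^r$ whose pattern of equal coordinates is exactly $P$. If $\mathbf a\in X_P$ and $\pi$ is uniform in $S_N$, then $\pi(\mathbf a)$ is uniform in $X_P$. So
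$$\mathop{\mathbf E}_{\pi\in S_N}F(\pi)^q=\sum_P\frac1{|X_P|}\sum_{\mathbf a\in X_P}\ \sum_{\mathbf b\in X_P}H'(\mathbf a,\mathbf b).$$

By inclusion and exclusion, the innermost sum is an integer combination of sums over all $\mathbf b$ that are constant on the blocks of some partition $P'$. The number of these sums and their coefficients are bounded in terms of $r$. If $P'$ has a block of size one, the corresponding sum is zero. Otherwise it has at most $N^{r/2}$ terms. Therefore
$$\mathop{\mathbf E}_{\pi\in S_N}F(\pi)^q=O(N^{r/2-3r/5})=O(N^{-2D}).$$

As $q$ is even, (2) and (7) give
$$(i!\,\gamma_i)^q\le\mathop{\mathbf E}_{\pi\in B}F(\pi)^q\le N^D\mathop{\mathbf E}_{\pi\in S_N}F(\pi)^q=O(N^{-D}).$$
This proves the claim. ∎

By (5), the claim, and the identity $\gamma_{N-1-i}=\gamma_i$, the right side of (4) is $2+o(1)$. So for large $m$, the quotient is an $N$-cycle for at least a fraction $1/N\ge1/m$ of the ordered pairs in $B$. ∎

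## 7 Conclusions

We have determined when a UP-assistant suffices for every hereditary collection of isomorphism types, both for permutation groups and for matrix groups over a fixed prime field, and for every bound on fixity. The results are collected below.

| Concept class | FP-learnable with a UP-assistant exactly when | Cost otherwise |
|---|---|---|
| $\mathcal G$-SYM | all members of $\mathcal G$ are CQ-groups | $2^{\Omega(n)}$ |
| $\mathcal G$-$\mathrm{GL}(p)$ | all members of $\mathcal G$ are cyclic | $2^{\Omega(n)}$ |
| $\mathrm{FIX}(t)$ | $t$ is bounded | not polynomially bounded |

The first and third rows both concern classes of permutation groups that are closed under subgroups and under relabeling of points. We leave open whether there is a single group-theoretic criterion for all classes with these two closure properties. It would also be interesting to determine, for each hereditary $\mathcal G$, the least number of accepting paths with which an assistant makes $\mathcal G$-SYM learnable in polynomial time.
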